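# Minimax risk over weak $\ell_p$ balls: additive errors and least favorable priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Johnstone (1994a) evaluated, up to a factor $1+o(1)$, the minimax squared error for an $n$-dimensional normal mean in a weak $\ell_p$ ball. We replace the relative error by an additive one. Fix $p>0$, take unit noise, and let $\eta$ be the normalized radius of the ball. A univariate Bayes problem gives the *total* minimax risk with error $O(1)$ when $\eta$ is bounded, and with error $o(1)$ when $\eta\to0$. No other condition relates the radius to the dimension.

For small $\eta$ and large $n$, the least favorable univariate prior is exactly a capped, discretized Pareto law, apart from a remote component of very small mass. If $\eta\to 0$ and the radius is large compared with the threshold level, Johnstone's approximation exceeds the true risk by $(1+o(1))\log\eta^{-p}$. For $p<2$ we also obtain the second term of his explicit formula, under a weaker condition than his.

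**Key Words.** Minimax Bayes estimation. Weak $\ell_p$ ball. Least favorable prior. Exchangeable prior. Compound decisions. Higher order asymptotics.

## 1 Introduction

The Minimax Bayes method, which goes back to Pinsker (1980), enlarges a parameter set to a convex family of priors and then shows that little has been lost. Donoho and Johnstone (1994) applied it to $\ell_p$ balls. Johnstone (1994a) applied it to weak $\ell_p$ balls, which describe nonlinear approximation at a given rate. In both papers "little" means a factor $1+o(1)$.

Later work widened the range of such first order statements (Zhang, 2012) and attained them adaptively (Abramovich et al., 2006; Jiang and Zhang, 2013). Second order terms are known for vectors with few nonzero entries (Johnstone, 1994b; Guo, Weng and Maleki, 2022). We know of none for weak $\ell_p$ balls.

This paper has three aims. The first is to show that a slightly tighter relaxation loses only a bounded amount of total risk when the normalized radius is bounded, and a vanishing amount when it tends to zero. The second is to solve the relaxed problem when the normalized radius is small and $n$ is large. The third is to measure the error in Johnstone's approximation and to refine his explicit formula.

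The lower bounds use exchangeable priors, as Han and Niles-Weed (2024) did for $\ell_p$ balls. The cost of their dependence is a question in compound decision theory. Greenshtein and Ritov (2009) showed that it is $O(1)$ for bounded means. For means in a weak $\ell_p$ ball of bounded normalized radius, the bound of Liang and Han (2025) on the corresponding regret gap is $n^{1/(1+p)}$ times a power of $\log n$. Those results hold for every mean vector in a class. We need only one prior, and its being least favorable is what makes a vanishing bound possible.

## 2 The first order theory

We observe $y\sim N_n(\theta,I)$. For noise level $\varepsilon$, replace $r$ below by $r/\varepsilon$ and multiply all risks by $\varepsilon^2$. Let $|\theta|_{(1)}\ge\dots\ge|\theta|_{(n)}$ be the ordered magnitudes, and put
$$r_j=rj^{-1/p},\qquad \eta=rn^{-1/p},\qquad \Theta=\{\theta:|\theta|_{(j)}\le r_j,\ 1\le j\le n\},$$
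$$R_n^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}E\|\hat\theta-\theta\|^2 .$$
The threshold level and, when it is positive, the effective number of large coordinates are
$$\lambda=\Big(2\log_+\frac{n}{\max(1,r^p)}\Big)^{1/2},\qquad k=\max\{1,(r/\lambda)^p\}.$$
Thus $\lambda^2=2\log\eta^{-p}$ when $r\ge1$ and $\eta<1$.

In the univariate problem $X=\xi+Z$, where $\xi\sim F$ and $Z\sim N(0,1)$ are independent. Write $f=F*\phi$ and $T(u)=F\{|\xi|>u\}$. The Bayes rule, its risk function and the running maximum of that function are
$$d_F(x)=E[\xi\mid X=x],\qquad M_F(u)=E(d_F(u+Z)-u)^2,\qquad \bar M_F(u)=\max_{0\le v\le u}M_F(v).$$
The Bayes risk is $b(F)=1-\int f'^2/f$ (Brown, 1971).

Let $\mathcal F_p^*(\eta)$ be the class of laws with $T(u)\le(\eta/u)^p$ for all $u>0$, and let $\rho_p^*(\eta)$ be the supremum of $b$ over it. Its extremal member $P^*$ is the symmetric Pareto law.

Theorem 1 of Johnstone (1994a) gives $R_n^*\sim n\rho_p^*(\eta)$. In its principal case, $0<p<2$, $\eta\to0$ and $k/\log^3n\to\infty$, it reads
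$$R_n^*\sim n\rho_p^*(\eta)\sim\gamma_p\,r^p\lambda^{2-p},\qquad \gamma_p=2/(2-p).\tag{1}$$
In that case a Pareto law capped near $\lambda$ is asymptotically least favorable.

## 3 The Minimax Bayes method with additive error

1°. *A tighter relaxation.* Let $P_n$ be uniform on the $2n$ points $\pm r_j$. Let $\mathcal G_n$ consist of the laws under which $|\xi|$ is stochastically no larger than under $P_n$. Equivalently, $T(r_j)\le(j-1)/n$ for $1\le j\le n$. This class lies in $\mathcal F^*_p(\eta)$ and contains the empirical distribution of every $\theta\in\Theta$. Put
$$B_n=n\sup_{F\in\mathcal G_n}b(F).$$

**Lemma 1.** *Let $(\mathcal C,P)$ be $(\mathcal G_n,P_n)$ or $(\mathcal F_p^*(\eta),P^*)$. Then $b$ attains its maximum over $\mathcal C$ at a symmetric law. For any such law $F$:*

*(a) $\int M_F\,dG\le b(F)$ for all $G\in\mathcal C$;*

*(b) $M_F(\xi)=\bar M_F(|\xi|)$ for $F$-almost every $\xi$, and $b(F)=\int\bar M_F(|\xi|)\,dP$.*

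We call these laws *least favorable*, and denote them by $F_n$ and $F^*$ respectively. By (a), the estimator $(d_{F_n}(y_i))_{i\le n}$ has risk at most $B_n$ on $\Theta$. Hence
$$R_n^*\le B_n\le n\rho_p^*(\eta).$$

2°. *A prior that stays in the ball.* We divide $F=F_n$ into strata. Let $Q(s)=\inf\{u\ge0:T(u)\le s\}$, and fix $1\le K\le n$.

- For $j>K$, let $H_j$ be the symmetric law with $|\xi|=Q(U)$, where $U$ is uniform on $((j-1)/n,j/n)$.
- Let $H_1=\dots=H_K=H$ be defined in the same way with $U$ uniform on $(0,K/n)$.

The average of the $H_j$ is $F$. Draw a uniform permutation $\sigma$, and then independent $\theta_i\sim H_{\sigma(i)}$. The Bayes risk of this prior is $B_n-D$, where
$$D=\sum_iE\big(E[\theta_i\mid y]-d_F(y_i)\big)^2 .$$

**Lemma 2.** *Put $\omega_j=e\,nT(r_j)/j$. Then*
$$B_n-R_n^*\le D+4nr^2\sum_{j=2}^K\omega_j^{\,j}.$$
*If $\omega_j\le1$ for $2\le j\le K$, then $M_F=\bar M_F(r)$ almost everywhere with respect to $H$.*

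3°. *The cost of dependence.* Write $f_j=H_j*\phi$, $d_j=d_{H_j}$, $w_j=f_j/(nf)$ and $\Delta_{jl}=d_j-d_l$.

**Lemma 3.** *For any probability densities $s_{jl}$, $j<l$,*
$$D\le\sum_{j<l}\int\Delta_{jl}^2\,w_jw_l\,\big[\chi^2(s_{jl}\|f_j)\,f_j+\chi^2(s_{jl}\|f_l)\,f_l\big]\,dx .\tag{2}$$

The proof subtracts a conditionally centered function, in the manner of Weiss and Weinstein (1985). Averaging likelihood ratios over transpositions is an idea of Greenshtein and Ritov (2009). The freedom to choose $s_{jl}$ lets us discard the region where those ratios are large.

## 4 Weak $\ell_p$ balls

Throughout, $p>0$ is fixed and $\lambda_0=\lambda_0(p)$ is sufficiently large. Unless stated otherwise, constants depend only on $p$. Terms $o(1)$ tend to zero as $\lambda\to\infty$, uniformly in $n$ and $r$.

**Theorem 1.** *(i) For each $\eta_1<\infty$ there is $C=C(p,\eta_1)$ such that $0\le B_n-R_n^*\le C$ whenever $\eta\le\eta_1$.*

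*(ii) If $\lambda\ge\lambda_0$, then*
$$0\le B_n-R_n^*\le\lambda^{-1}\exp\big(15\sqrt{\log\lambda}\big).$$

*Moreover, $B_n-R_n^*\to0$ along every sequence of $(n,r)$ with $\eta\to0$.*

For a law $P$, let $P^{[u]}$ be the law of $\operatorname{sign}(\xi)\min(|\xi|,u)$.

**Theorem 2.** *Let $\lambda\ge\lambda_0$, and let $(F,P)$ be $(F_n,P_n)$ or $(F^*,P^*)$. If $r\ge\lambda-3\sqrt{\log\lambda}$, there is $m_F<\lambda$ with*
$$(\lambda-m_F)^2=2\log\lambda-\log8\pi+o(1)$$
*such that $F$ is obtained from $P^{[m_F]}$ by moving mass at most $\exp(-\lambda^2+C\lambda\sqrt{\log\lambda})$ from $\pm m_F$ to $\{|\xi|\ge2\lambda-C\sqrt{\log\lambda}\}$. For smaller $r$, $F_n=P_n$. For every $r$,*
$$\Big|R_n^*-n\max_{u\ge0}b\big(P_n^{[u]}\big)\Big|\le\lambda^{-1}e^{15\sqrt{\log\lambda}}+n\,e^{-\lambda^2+C\lambda\sqrt{\log\lambda}}.\tag{3}$$

The right side of (3) tends to zero if $n\to\infty$ and $r^p\le n^{1/2-\alpha}$ for some $\alpha>0$. The minimax risk is then given, up to $o(1)$, by maximizing an explicit integral over one parameter.

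To compare with (1), define
$$\mu^2=\max_{u\ge0}u^2\Phi(\lambda-u),\qquad\text{so that}\qquad \mu=\lambda-\sqrt{2\log\lambda}+O\big((\log\lambda)^{-1/2}\big).\tag{4}$$

**Theorem 3.** *(i) If $0<\eta_0\le\eta\le\eta_1$, then $0\le n\rho_p^*(\eta)-R_n^*\le C(p,\eta_0,\eta_1)$.*

*(ii) If $r\ge\lambda\ge\lambda_0$, then*
$$R_n^*=n\rho_p^*(\eta)-\tfrac12\mu^2+O(\log\lambda+\lambda^2/k).$$
*In particular, $n\rho_p^*(\eta)-R_n^*\sim\log\eta^{-p}$ if $\eta\to0$ and $k\to\infty$.*

**Corollary.** *If $0<p<2$ and $r\ge\lambda\ge\lambda_0$, then*
$$R_n^*=\gamma_pr^p\mu^{2-p}+O(k\log\lambda+\lambda^2),$$
*and hard thresholding attains this to the same accuracy. If also $k\ge\lambda$, then*
$$R_n^*=\gamma_pr^p\lambda^{2-p}\Big\{1-(2-p)\frac{\sqrt{2\log\lambda}}{\lambda}+O(\lambda^{-1})\Big\}.$$

**Remarks.** 1. When $K=1$ the prior of 2° is supported on $\Theta$ and has marginals $F_n$. So $B_n$ is exactly the minimax risk among coordinatewise estimators. Theorem 1 says that, as $\eta\to0$, all other estimators improve on it by only $o(1)$ in total.

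2. The shift $\sqrt{2\log\lambda}$ has a known counterpart for vectors with few nonzero entries (Johnstone, 1994b; Guo, Weng and Maleki, 2022). A secondary atom near $2\lambda$ also appears in the first of these papers.

3. We make no additive claim as $\eta\to\infty$. There $\Theta$ contains $[-\eta,\eta]^n$, so $R_n^*\sim n\sim n\rho_p^*(\eta)$. We do not know whether the rate in Theorem 1(ii) is optimal.

## 5 Proofs and Details

We drop the subscript $F$ when no confusion can arise. Put $h=f/\phi$ and $v(x)=\operatorname{Var}(\xi\mid X=x)=d'(x)$. For symmetric $F$, the function $h(x)=\int\cosh(\xi x)e^{-\xi^2/2}dF$ is even and increases with $|x|$. As in Jiang and Zhang (2009), Jensen's inequality gives
$$E[(x-\xi)^2\mid X=x]\le2\log E[e^{(x-\xi)^2/2}\mid X=x]\le x^2+2\log(1/h(0)).\tag{5}$$
Thus $d$ grows at most linearly and $M$ is smooth.

### 5.1 Lemmas 1–3

*Lemma 1.* The class $\mathcal C$ is convex and weakly compact. The functional $b$ is concave, invariant under reflection, and upper semicontinuous by Fatou's lemma. So a symmetric maximizer exists.

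With $F_s=(1-s)F+sG$,
$$b(F)\ge b(F_s)\ge(1-s)b(F)+s\int M_{F_s}\,dG .$$
Thus $\int M_{F_s}dG\le b(F)$, and (a) follows from Fatou's lemma as $s\downarrow0$.

Next, $b(F)\le\int\bar M\,dF\le\int\bar M\,dP$. Send each $\xi$ to the smallest maximizer of $M$ on $[0,|\xi|]$. The image $G$ of $P$ belongs to $\mathcal C$, so (a) gives $\int\bar M\,dP\le b(F)$. Equality throughout proves (b). ∎

*Lemma 2.* For $l>K$, $H_l$ lives on $[-r_l,r_l]$. So the constraint $|\theta|_{(j)}\le r_j$ can fail only if $2\le j\le K$ and at least $j$ of the $K$ draws from $H$ exceed $r_j$ in magnitude. Since $KH\le nF$, this has probability at most $(nT(r_j))^j/j!\le\omega_j^j$.

We may restrict estimators to $[-r,r]^n$, and their loss under the prior is then at most $4nr^2$. This proves the inequality.

If $\omega_j\le1$ and $j\ge2$, then $nT(r_j)<j-1$. Hence, for $0\le u\le r$ and small $s>0$, the law $F+s(\delta_u-H)$ is in $\mathcal G_n$. Lemma 1(a) gives $M(u)\le\int M\,dH$. As $M\le\bar M(r)$ on $[-r,r]$, the last assertion follows. ∎

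*Lemma 3.* Set $s_{lj}=s_{jl}$. For $i\ne i'$, with $j=\sigma(i)$ and $l=\sigma(i')$, put
$$U_{ii'}=\Delta_{jl}(y_i)w_l(y_i),\qquad V_{ii'}=s_{jl}(y_{i'})/f_l(y_{i'}).$$
Given $y$, the probability of $\sigma$ is proportional to $\prod_if_{\sigma(i)}(y_i)$. The product
$$f_j(y_i)f_l(y_{i'})\,U_{ii'}V_{ii'}=\frac{\Delta_{jl}f_jf_l}{nf}(y_i)\;s_{jl}(y_{i'})$$
changes sign when $j$ and $l$ are exchanged. Hence $E[U_{ii'}V_{ii'}\mid y]=0$.

Also $\sum_{i'\ne i}U_{ii'}=d_{\sigma(i)}(y_i)-d(y_i)$, and $E[\theta_i\mid y]=E[d_{\sigma(i)}(y_i)\mid y]$. Therefore
$$E[\theta_i\mid y]-d(y_i)=E\Big[\sum_{i'\ne i}U_{ii'}(1-V_{ii'})\ \Big|\ y\Big].$$
Given $\sigma$ and $y_i$, the $V_{ii'}$ are independent, with mean $1$ and variance $\chi^2(s_{jl}\|f_l)$. Jensen's inequality and summation over $i$ give
$$D\le\sum_{j\ne l}\chi^2(s_{jl}\|f_l)\int\Delta_{jl}^2w_l^2f_j .$$
This is (2), because $w_lf_j=w_jf_l$. ∎

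We record two further facts. For $x\ge0$, $d_j(x)$ is a posterior mean of $|\xi|\tanh(|\xi|x)$. The strata are ordered in magnitude, and $(\log f_j/f_l)'=\Delta_{jl}$. So for $j<l$,
$$0\le d_l\le d_j\ \text{ on }[0,\infty),\qquad f_j/f_l\ \text{ is nondecreasing in }|x|.\tag{6}$$
The conditional variance formula gives
$$\sum_{j<l}\Delta_{jl}^2w_jw_l\le v.\tag{7}$$

### 5.2 Univariate estimates for large $\lambda$

In Sections 5.2–5.5, $\lambda\ge\lambda_0$. Put $\kappa=k/n$, $L=10p+24$, and
$$t=(\lambda^2-L\log\lambda)^{1/2},\quad\tau=(\lambda^2+L\log\lambda)^{1/2},\quad a=3\sqrt{\log\lambda},\quad m=\lambda-a .$$
Then $\tau-t=O(a^2/\lambda)$ and $E[1+Z^4;|Z|>t-m]\le\lambda^{-4}$. Also $\kappa\ge\lambda^{-p}e^{-\lambda^2/2}$, and every $F\in\mathcal F_p^*(\eta)$ satisfies
$$T(u)\le\min\{e^{-\lambda^2/2}u^{-p},\ \kappa(\lambda/u)^p\}.$$
Write $g_\tau(u)=u^2\Phi(\tau-u)$, and similarly $g_\lambda$.

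**Lemma 4.** *Let $F\in\mathcal F_p^*(\eta)$ be symmetric.*

*(a) For all $x$: $h(x)\ge1/2$, $|d(x)|\le2|x|+2$ and $E[\xi^2\mid X=x]\le4x^2+4$.*

*(b) For $|x|\le t$: $h(x)\le3$ and $E[\xi^2\mid X=x]\le C\lambda^{-10}$. In particular $|d(x)|\le C\lambda^{-5}$.*

*(c) On $[0,m]$: $M(u)=u^2+O(\lambda^{-2})$ and $M''(u)=2+O(\lambda^{-2})$. In particular $M'>0$ on $(0,m]$.*

*(d) $E[Z^2;|X|>\tau]+E[\xi^2;|X|>t,\ |\xi|<m]\le C\kappa$.*

*Proof.* (a) We have $h(0)=\int e^{-\xi^2/2}dF\ge1/2$. Now use (5).

(b) If $|\xi|\le\lambda^{-5}$, then $\phi(x-\xi)/\phi(x)\le2$. The remaining $\xi$ have mass at most $\lambda^{5p}e^{-\lambda^2/2}$. For all $\xi$,
$$(1+\xi^2)\,\phi(x-\xi)/\phi(x)\le C\lambda^2e^{t^2/2}.$$
The product of these last two bounds is $C\lambda^{-10}$.

(c) Write $M(u)=u^2-2uA_1(u)+A_2(u)$, where $A_i(u)=E\,d(u+Z)^i$. The first two derivatives of $A_i$ are obtained by inserting the factors $Z$ and $Z^2-1$. Split according as $|Z|\le t-m$ or not, and use (b) and (a) respectively. This shows that $A_1,A_1',A_1''$ are $O(\lambda^{-3})$ and $A_2,A_2',A_2''$ are $O(\lambda^{-2})$. Finally $M'(0)=0$ by symmetry.

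(d) Consider three ranges.

- The range $|\xi|\le\lambda^{-L}$ contributes at most $C(\lambda^{1-L/2}+\lambda^{-3L/2})e^{-\lambda^2/2}\le C\kappa$.
- The range $\lambda^{-L}<|\xi|\le\lambda/2$ has mass at most $\kappa\lambda^{(L+1)p}$. There the expectations given $\xi$ are at most $e^{-c\lambda^2}$.
- The remaining range has mass at most $2^p\kappa$. There the two expectations given $\xi$ are at most $1$ and $\lambda^{-2}$. ∎

The next lemma uses optimality. It shows that a least favorable prior has a thin tail, and that few of its large values produce observations above the threshold.

**Lemma 5.** *Let $F$ be $F_n$ or $F^*$. Then*

*(a) $T(u)\le e^{-\lambda u/128}$ for $u\ge\lambda$;*

*(b) $\int_{|\xi|\ge m}\Phi(|\xi|-\tau)\,dF\le C\kappa a/\lambda$.*

*Proof.* (a) Let $\xi'$ be a conditionally independent copy of $\xi$ given $X$, and let $Z'=X-\xi'$. Then $(\xi',Z')$ has the law of $(\xi,Z)$. By Lemmas 1(b) and 4(c), $M(\xi)\ge\lambda^2/5$ for almost every $|\xi|>\lambda/2$. So for $u\ge\lambda/2$, Jensen's inequality gives
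$$\tfrac15\lambda^2T(u)\le E[(\xi'-\xi)^2;|\xi|>u].$$
Let $V=\max(|Z|,|Z'|)$, so that $|\xi'-\xi|\le2V$. The event $V\le\lambda/8$ contributes at most $\lambda^2T(u)/16$. If $V=|Z'|$ and $|\xi|>u$, then $|\xi'|>u-2|Z'|$. Hence, with $T=1$ on the negative axis,
$$T(u)\le64\lambda^{-2}E\big[Z^2\,T(u-2|Z|);\,|Z|>\lambda/8\big],\qquad u\ge\lambda/2 .\tag{8}$$

Put $T_0(u)=\exp\{-\lambda(u-\lambda/2)/64\}$ and $A=\sup_u(T-T_0)_+\le1$. On $|Z|>\lambda/8$ we have $T_0(u-2|Z|)\le T_0(u)e^{Z^2/4}$. Also $64\lambda^{-2}E[Z^2e^{Z^2/4}]\le1/2$. So (8) gives $T\le(T_0+A)/2$ on $[\lambda/2,\infty)$, while $T\le T_0$ elsewhere. Thus $A\le A/2$, so $A=0$, and (a) follows.

(b) Let $N=\{|\xi|\ge m\}$, so that $F(N)\le C\kappa$. The rule $d$ minimizes posterior loss at each $x$. On $\{|X|>t\}$ it therefore does no worse than hard thresholding at $\tau$. By Lemma 4(d),
$$E[(d(X)-\xi)^2;|X|>t]\le E[\xi^2;N,\ t<|X|\le\tau]+C\kappa .$$
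By Lemma 4(b) and the bound $|\xi|\Phi(t-|\xi|)\le C\lambda$,
$$E[(d(X)-\xi)^2;N,\ |X|\le t]\le E[\xi^2;N,\ |X|\le t]+C\kappa .$$
Since $M\ge m^2-1$ almost everywhere on $N$, adding gives
$$(m^2-1)F(N)\le\int_Ng_\tau(|\xi|)\,dF+C\kappa .$$
Now $g_\tau(u)\le\tau^2-\frac14\tau^2\Phi(u-\tau)$. This is clear for $u\le\tau$, and for $u>\tau$ we have $g_\tau(u)\le\tau^2/2+C\tau$. As $\tau^2-m^2+1\le C\lambda a$, (b) follows. ∎

### 5.3 Proof of Theorem 1(ii)

Take $F=F_n$ and $K=\max\{1,\lfloor(r/256\lambda)^p\rfloor\}$, so that $ck\le K\le k$.

*Leaving the ball.* If $K=1$, the sum in Lemma 2 is empty. Otherwise, for $j\le K$ we have $r_j\ge256\lambda$ and $n/j=r_j^pe^{\lambda^2/2}$. Lemma 5(a) then gives $\omega_j\le e^{-\lambda r_j/256}$. With $\nu=\min(1,1/p)$, we also have $jr_j\ge256\lambda K^\nu$. Therefore
$$4nr^2\sum_{j=2}^K\omega_j^j\le C(\lambda K^{1/p})^{p+2}K\,e^{\lambda^2/2-\lambda^2K^\nu}\le e^{-\lambda^2/4}.\tag{9}$$

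*Properties of the strata.* Put $\delta=\int_{|x|>t-1}f_1$. Since $KH\le nF$, Lemma 5(b) gives $\int\Phi(|\xi|-\tau)\,dH\le Ca/\lambda$. Log-concavity of $\Phi$ gives $\Phi(x+2)\le\Phi(-a)+Ce^{2a}\Phi(x)$ for all $x$. Since $\tau-t\le1$,
$$\delta\le2\int\Phi(|\xi|-\tau+2)\,dH\le\lambda^{-1}e^{7\sqrt{\log\lambda}}.\tag{10}$$
The strata are ordered, so $\int_{|x|>t-1}f_j\le\delta$ for every $j$. Moreover,
$$f_j(x)\le\delta\quad\text{and}\quad w_j(x)\le4/K\qquad\text{for }|x|\ge t.\tag{11}$$

The first bound in (11) holds because $\phi(x-\xi)\le\Pr(\xi+Z>t-1)$ for $x\ge t$ and all $\xi$.

For the second, put $u=Q(K/n)$. The law $H$ lives on $|\xi|\ge u$ and gives mass at most $2\delta\le1/2$ to $|\xi|>t$. The other strata live on $|\xi|\le u$. So $u\le t$, and $f_1(t)\ge\phi(t-u)/4\ge f_j(t)/4$ for $j>K$. Now use (6) and $nf\ge Kf_1$.

*Choice of $s_{jl}$.* For $j<l$, let $s_{jl}$ be $f_j$ conditioned to $[-t,t]$. Write $h_j=f_j/\phi$ and $\Lambda=h_j/h_l$. By (6),
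$$\chi^2(s_{jl}\|f_j)\le2\delta,\qquad \chi^2(s_{jl}\|f_l)\le4\int_{-t}^tf_j\Lambda\le4\min\{\Lambda(t),\ \delta\Lambda(t)+\Lambda(t-1)\}.\tag{12}$$
We estimate (2) in three parts, with $l_0=\min(n,\lfloor4^pk\rfloor)$.

*Part 1: $|x|\le t$.* By (7) and Lemma 4(b), the first term in the bracket of (2) contributes $O(\lambda^{-9})$.

For the second term, note that
$$w_jw_lf_l=n^{-2}f_j(h_l/h)^2\le4n^{-2}f_j(x)h_l(t)^2,\qquad\Delta_{jl}^2\le d_j(t)^2 .$$
Its contribution is therefore at most
$$\frac{16}{n^2}\sum_{j,l}d_j(t)^2h_j(t)h_l(t)\le16\,h(t)^2E[\xi^2\mid X=t]\le C\lambda^{-10}.$$

*Part 2: $|x|>t$ and $l\le l_0$.* By (6) and (12), the bracket is at most $5f_j$. Use $\Delta_{jl}^2\le2(d_j-x)^2+2(d_l-x)^2$, the identity $w_lf_j=w_jf_l$, and (11). These give
$$\sum_{j<l\le l_0}\Delta_{jl}^2w_jw_lf_j\le\frac{16}K\sum_{j\le l_0}(d_j-x)^2f_j .$$
By Jensen's inequality, with $\xi\sim H_j$,
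$$\int_{|x|>t}(d_j-x)^2f_j\le E[Z^2;|X|>t]\le a^2\delta+\lambda^{-4}.$$
Since $l_0\le CK$, this part is at most $C(a^2\delta+\lambda^{-4})$.

*Part 3: $|x|>t$ and $l>l_0$.* Now $H_l$ lives on $[-\lambda/4,\lambda/4]$, and the bracket is at most $6\delta f_j+4f_l\Lambda(t-1)$.

We have $h_j(t-1)\le e^{(t-1)^2/2}$ and $|(\log h_l)'|=|d_l|\le\lambda/4$. Hence
$$f_l(x)\Lambda(t-1)\le\phi(x)\,e^{(t-1)^2/2+\lambda(|x|-t+1)/4}\le e^{-\lambda(|x|-t+1)/2}.$$
By (7) and Lemma 4(a), the term $4f_l\Lambda(t-1)$ contributes $O(\lambda e^{-\lambda/2})$.

On $t<|x|\le2\lambda$, (7) and (11) bound the contribution of $6\delta f_j$ by
$$6\delta^2\int_{-2\lambda}^{2\lambda}v=12\,\delta^2d(2\lambda)\le C\delta^2\lambda .$$
On $|x|>2\lambda$,
$$\sum_{j<l,\ l>l_0}\Delta_{jl}^2w_jw_lf_j\le\frac4K\sum_jw_jd_j^2\sum_{l>l_0}f_l\le\frac{4n}K(4x^2+4)\,\phi(|x|-\lambda/4).$$
As $n/K\le C\lambda^pe^{\lambda^2/2}$, this integrates to $O(e^{-\lambda^2/2})$.

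Altogether $D\le C(\delta^2\lambda+a^2\delta+\lambda^{-4})$. Together with (9), (10) and Lemma 2, this proves (ii).

If $\eta\to0$ along a sequence on which $\lambda$ is bounded, then $n$ is bounded and $r\to0$. In that case $B_n\le nr^2\to0$. This gives the last assertion of the theorem. ∎

### 5.4 Proof of Theorem 2

Let $T_P$ be the tail function of $P$. Lemma 1(b) gives $\int(T_P-T)\,d\bar M=0$, and $T\le T_P$. By right continuity,
$$T=T_P\text{ on }[0,u)\quad\text{whenever }M'>0\text{ on }(0,u).\tag{13}$$
By Lemma 4(c), this applies with $u=m$. In particular $F_n=P_n$ if $r<m$. Suppose from now on that $r\ge m$.

*The Bayes rule above the threshold.* By (13), $F\{|\xi|\ge m\}\ge\kappa/2$. By Lemma 5(b), $T(\tau)=o(\kappa)$. So $f(x)\ge\kappa\phi(x-m)/5$ for $x\ge\tau$.

The set $A=\{|\xi|>\lambda^{-L}\}$ has mass at most $\kappa\lambda^{(L+1)p}$. For $x\ge\tau$, Jensen's inequality gives
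$$E[(x-\xi)^21_A\mid X=x]\le2\log\big(1+\phi(0)F(A)/f(x)\big)\le(x-m)^2+Ca^2 .$$
The complement of $A$ contributes at most $5(x+1)^2\phi(x-\lambda^{-L})/\{\kappa\phi(x-m)\}$. This decreases in $x\ge\tau$ and is below $1$ at $\tau$. Thus
$$|d(x)-x|\le x-m+Ca,\qquad x\ge\tau.\tag{14}$$

*The first maximum of $M$.* Let $u=\lambda-z$ with $\sqrt{\log\lambda}\le z\le a$. Put
$$S(u)=M(u)-g_\lambda(u)=\int\big[(d(x)-u)^2-u^21\{x\le\lambda\}\big]\phi(x-u)\,dx .$$
The bracket and its derivatives in $u$ are bounded as follows.

- They are $O(\lambda^{-4})$ for $|x|\le t$.
- They are $O(\lambda^2)$ on $(t,\tau]$. This interval has length $O(a^2/\lambda)$, and on it $\phi(x-u)\le C\phi(z)$.
- They are $O(a^2+(x-u)^2)$ for $x>\tau$, by (14).

The region $x<-t$ contributes $O(e^{-c\lambda^2})$. Differentiating $\phi(x-u)$ once or twice introduces a factor at most $1+(x-u)^2$. Therefore
$$|S|\le C\lambda^{-4}+Ca^2\lambda\phi(z),\qquad|S'|+|S''|\le C\lambda^{-4}+Ca^4\lambda\phi(z).\tag{15}$$
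Differentiating $g_\lambda$, we obtain, uniformly in this range,
$$M'(u)=(2+o(1))\lambda-(1+o(1))\lambda^2\phi(z),\qquad M''(u)=2+o(1)-(1+o(1))\lambda^2z\phi(z).\tag{16}$$

So $M'$ is positive at $z=a$ and negative at $z=\sqrt{\log\lambda}$. At any zero of $M'$ in this range, $\lambda\phi(z)=2+o(1)$, and hence $M''<0$. There is therefore exactly one such zero $m_F$, and it has the stated expansion.

The function $g_\lambda$ is log-concave, and its maximizer $\lambda-z^*$ solves $(\lambda-z^*)\phi(z^*)=2\Phi(z^*)$. So $\lambda\phi(z^*)=2+o(1)$ as well, which yields (4). Applying (15) at both maximizers gives
$$M(m_F)=\mu^2+O(\log\lambda).\tag{17}$$

*A gap in the support.* Let $\lambda-\sqrt{\log\lambda}\le u\le2\lambda$. For $-t\le x\le\tau$, monotonicity of $d$ and (14) give $-C\lambda^{-5}\le d(x)\le2u$. Using (14) again for $x>\tau$, we find that for some constant $C_0\ge2$,
$$M(u)\le g_\tau(u)+(u-\lambda+C_0a)^2+1 .$$
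Put $u_1=2\lambda-(C_0+2)a$.

- For $u\le\lambda+a$, the right side is at most $\lambda^2+C\lambda a-c\lambda^{3/2}/a$.
- For $\lambda+a\le u\le u_1$, it is at most $(\lambda-2a)^2+2$.

Both bounds are below $m^2-1\le M(m_F)$. Together with the sign of $M'$, this shows that $M<M(m_F)$ on $(m_F,u_1]$. By Lemma 1(b), $F$ gives no mass to $m_F<|\xi|\le u_1$. By (13), $F$ is $P^{[m_F]}$ with mass $\beta=T(u_1)$ moved from $\pm m_F$ to $|\xi|>u_1$.

*The remote mass.* Put $x_0=u_1-a$. On $\{|X|>x_0\}$ the rule $d$ does no worse than $X$. So
$$(m^2-1)\beta\le E[Z^2;|X|>x_0]+E[(d(X)-\xi)^2;|X|\le x_0,\ |\xi|>u_1].$$
On the last event, $|Z|>a$ and $(d(X)-\xi)^2\le C(\lambda^2+Z^2)$. That term is thus at most $C\lambda^{-2}\beta$. Because of the gap, the first term is at most
$$\beta+T(1)\,E[Z^2;|Z|>x_0-\lambda]+E[Z^2;|Z|>x_0-1]\le\beta+e^{-\lambda^2+C\lambda a}.$$
Hence $\beta\le e^{-\lambda^2+C\lambda a}$. Using Lemma 5(a) beyond $256\lambda$, we also get
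$$\int_{|\xi|>m_F}\xi^2\,dF\le e^{-\lambda^2+C\lambda a}.\tag{18}$$

Finally let $W=P_n^{[m_F]}$, where $F=F_n$. Since $|d_W|\le m_F$,
$$b(F_n)\le\int M_W\,dF_n\le b(W)+4\int_{|\xi|>m_F}\xi^2\,dF_n .$$
Every $P_n^{[u]}$ belongs to $\mathcal G_n$. So (3) follows from (18) and Theorem 1(ii). When $r<m$, it follows from $F_n=P_n$. ∎

### 5.5 Proof of Theorem 3(ii) and the Corollary

For $F=F_n$ or $F^*$, put $\tilde M(u)=M(\min(u,m_F))$ and $\psi(s)=\tilde M(rs^{-1/p})$. With $\{s\}$ the fractional part of $s$,
$$\int_0^n\psi-\sum_{j=1}^n\psi(j)=\frac{\psi(0+)-\psi(n)}2-\int_0^n\big(\{s\}-\tfrac12\big)\psi'(s)\,ds .$$
Integration by parts bounds the last integral by the total variation of $\psi'$.

By Lemma 4(c) and (16), $\tilde M'$ is continuous, vanishes beyond $m_F$, and has total variation $O(\lambda)$. With $u=rs^{-1/p}$ we have $\psi'(s)=-\tilde M'(u)u^{1+p}/(pr^p)$. The variation of $\psi'$ is therefore $O(\lambda^{2+p}/r^p)=O(\lambda^2/k)$. Since $\psi(n)=o(1)$, (17) gives
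$$\int_0^n\psi-\sum_{j=1}^n\psi(j)=\tfrac12\mu^2+O(\log\lambda+\lambda^2/k).\tag{19}$$

*Take $F=F^*$.* Lemma 1(b) gives $n\rho_p^*(\eta)=\int_0^n\bar M(rs^{-1/p})\,ds$. Applying the rule $d_{F^*}$ to the laws in $\mathcal G_n$ gives $B_n\le\sum_j\bar M(r_j)$. As $\bar M-\tilde M$ is nondecreasing, $n\rho_p^*(\eta)-B_n$ is at least the left side of (19).

*Take $F=F_n$,* with $K$ as in Section 5.3. Since $\beta<K/n$, the law $H$ charges $[-m_F,m_F]$. Lemma 2 then shows that $\bar M(r)=M(m_F)$. So $\bar M=\tilde M$ on $[0,r]$, and $B_n=\sum_j\psi(j)$. Since $|d_{F_n}|\le r$,
$$n\rho_p^*(\eta)\le n\int M_{F_n}\,dF^*\le\int_0^n\psi+4n\int_{|\xi|>r}\xi^2\,dF^*.$$
Here $n=r^pe^{\lambda^2/2}$. The last term is $o(1)$, by (18) if $r\le256\lambda$ and by Lemma 5(a) otherwise.

These two bounds, (19) and Theorem 1(ii) prove Theorem 3(ii). ∎

*The Corollary.* Let $p<2$. For $w>0$,
$$\int_0^\infty\min(r^2s^{-2/p},w^2)\,ds=\gamma_pr^pw^{2-p}.$$
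Hard thresholding at $\tau$ has risk at most $g_\tau(|\xi|)+E[Z^2;|\xi+Z|>\tau]$ at $\xi$. A translation by $\tau-\lambda$ shows that $\max g_\tau\le\mu^2+2\tau(\tau-\lambda)=\mu^2+O(\log\lambda)$.

Apply Lemma 4(d) to the symmetrized empirical distribution of $\theta\in\Theta$. The maximum risk of hard thresholding is then at most
$$\sum_j\min(r_j^2,\ \mu^2+C\log\lambda)+Ck\le\gamma_pr^p\mu^{2-p}+Ck\log\lambda .$$

For the lower bound take $F=F_n$, so that
$$B_n\ge r^p\int_\eta^\infty\tilde M(u)\,pu^{-1-p}\,du-C\lambda^2 .$$
By Lemma 4(c), (15) and (17), $\min(u^2,\mu^2)-\tilde M(u)$ is at most $C\lambda^{-2}u^2$ on $[0,m]$, at most $C\lambda$ on $[m,\lambda]$, and at most $C\log\lambda$ beyond. These errors contribute $O(k)$, $O(ka)$ and $O(k\log\lambda)$ respectively. The omitted range $u<\eta$ contributes $O(n\eta^2)=o(k)$.

Theorem 1(ii) now gives the first formula, and (4) gives the second. ∎

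### 5.6 Proof of Theorems 1(i) and 3(i)

If $\lambda<\lambda_0$, then either $n$ is bounded or $\eta$ is bounded away from zero. All the risks concerned are at most $n$. So it suffices to treat $\eta_0\le\eta\le\eta_1$ and large $n$. Constants may now depend on $p$, $\eta_0$ and $\eta_1$.

*The tail of a least favorable prior.* There are $u_0$ and $c>0$ such that $\bar M_F(u_0)\ge1+c$ for all symmetric $F\in\mathcal F_p^*(\eta_1)$. Otherwise weak compactness and Fatou's lemma would give a law $F$ with $M_F\le1$ everywhere. The estimator $X$ is admissible (Blyth, 1951), so $M_F\equiv1$. This contradicts $b(F)=1-\int f'^2/f<1$.

Let $F$ be $F_n$ or $F^*$. Take $U$ large, $w=\sqrt U$ and $U/2\le u\le U$. By Lemma 1(b), and by comparison of $d$ with $X$ on $\{|X|>u\}$,
$$(1+c)T(u+w)\le E[Z^2;|X|>u]+E[(d(X)-\xi)^2;|X|\le u,\ |\xi|>u+w].$$
The first term is at most $T(u-w)+E[Z^2;|Z|>w]$. On the second event $|Z|>w$, and (5) gives $|d(X)-\xi|\le CU+|Z|$. Thus
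$$(1+c)T(u+w)\le T(u-w)+CU^2e^{-U/4}.$$
Iterating $\lfloor\sqrt U/4\rfloor$ times from $U/2$ yields
$$T(U)\le Ce^{-c\sqrt U}.\tag{20}$$

*Theorem 1(i).* Take $F=F_n$ and $K=\lfloor\alpha n\rfloor$, where $\alpha>0$ is a small constant. Then $r_j\ge\eta_0\alpha^{-1/p}$ for $j\le K$. So for $\alpha$ small enough, (20) gives
$$\omega_j=e\,(r_j/\eta)^pT(r_j)\le e^{-c\sqrt{r_j}},\qquad j\le K.$$
Since $j\sqrt{r_j}\ge\sqrt{\eta_0}\,n^{\min(1,1/(2p))}$, the second term in Lemma 2 is bounded.

Each $H_j$ gives mass at least $1/2$ to a fixed bounded interval, so $f_j\ge c$ on $[-1,1]$. Take every $s_{jl}$ uniform on $[-1,1]$. All the divergences in (2) are then bounded. By (6), $f_j/f_1\le f_j(0)/f_1(0)\le C$, so $f_j\le C(n/K)f\le Cf$. Hence, by (7),
$$D\le C\int vf=C\,b(F)\le C .$$
Lemma 2 completes the proof.

*Theorem 3(i).* With the same $F$ and $K$, Lemma 2 gives
$$\bar M(r)=\int M\,dH\le(n/K)\,b(F)\le C .$$
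Therefore
$$n\rho_p^*(\eta)\le n\int M_{F_n}\,dF^*\le\bar M(r)+\sum_{j=1}^n\bar M(r_j)+4n\int_{|\xi|>r}\xi^2\,dF^*\le B_n+C .$$
The last step uses Lemma 1(b), the bound (20) for $F^*$, and $n\le(r/\eta_0)^p$. Now apply Theorem 1(i). ∎

## References

[1] Abramovich, F., Benjamini, Y., Donoho, D. L. and Johnstone, I. M. (2006) Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **34**, 584–653.

[2] Blyth, C. R. (1951) On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22**, 22–42.

[3] Brown, L. D. (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

[4] Donoho, D. L. and Johnstone, I. M. (1994) Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* **99**, 277–303.

[5] Greenshtein, E. and Ritov, Y. (2009) Asymptotic efficiency of simple decisions for the compound decision problem. In *Optimality: The Third Erich L. Lehmann Symposium*, IMS, 266–275.

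[6] Guo, Y., Weng, H. and Maleki, A. (2022) Signal-to-noise ratio aware minimaxity and higher-order asymptotics. arXiv:2211.05954.

[7] Han, Y. and Niles-Weed, J. (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

[8] Jiang, W. and Zhang, C.-H. (2009) General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37**, 1647–1684.

[9] Jiang, W. and Zhang, C.-H. (2013) Adaptive threshold estimation by FDR. arXiv:1312.7840.

[10] Johnstone, I. M. (1994a) Minimax Bayes, asymptotic minimax and sparse wavelet priors. In *Statistical Decision Theory and Related Topics V* (S. S. Gupta and J. O. Berger, eds.), Springer, 303–326.

[11] Johnstone, I. M. (1994b) On minimax estimation of a sparse normal mean vector. *Ann. Statist.* **22**, 271–289.

[12] Liang, Y. and Han, Y. (2025) Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.

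[13] Pinsker, M. S. (1980) Optimal filtering of square integrable signals in Gaussian white noise. *Problems of Information Transmission* **16**, 120–133.

[14] Weiss, A. J. and Weinstein, E. (1985) A lower bound on the mean-square error in random parameter estimation. *IEEE Trans. Inform. Theory* **31**, 680–682.

[15] Zhang, C.-H. (2012) Minimax $\ell_q$ risk in $\ell_p$ balls. *IMS Collections* **8**, 78–89.
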